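\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathfrak M}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}

\title{Reversible, Fading or Locked:\\ A Trichotomy for Learning Unknown Operator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an operator-latent decision process, actions act on a hidden vector by matrices that need not commute. Das and Das studied control with known matrices and left the unknown case open. We determine when such a process can be learned from interaction. Let the unknown matrices, which may change from step to step, lie in a fixed compact semigroup. Then there are three regimes. If all elements have the same number of eigenvalues on the unit circle and their other eigenvalues vanish, the sample complexity is polynomial. If that number is constant but some other eigenvalue is nonzero, it is quasi-polynomial. If the number varies, the semigroup contains a combination lock and the sample complexity is exponential in the horizon. The upper bounds assume no observability, separation or reachability, and they cover all unitary and orthogonal dynamics. For permutation dynamics we also allow a random hidden initial state, which extends the polynomial learnability of latent MDPs to contexts that move. Finally we prove a sharp L\"owner inequality. Under $N$-dimensional unitary dynamics with $K$ actions and horizon $H$, the state reached by any plan is at most $\sum_{j<N}\binom Hj(K-1)^j$ times the mean state under random play, and this constant is optimal.
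\end{abstract}

\section{Introduction}

Das and Das~\cite{das} introduced operator-latent decision processes (OLDPs), in which each action applies a matrix to a hidden state and rewards are linear in that state. Quantum gates and rigid rotations are the main examples. Their guarantees for evaluation and control require the matrices to be known. They leave two cases open: unknown matrices, and a latent that must be inferred from rewards.

Both are instances of reinforcement learning (RL) in a partially observable Markov decision process (POMDP), which in general takes exponentially many episodes~\cite{kal}. The usual remedy is to assume that observations reveal the latent. One reward bit at the end of an episode reveals very little. We show that the algebra of the matrices can replace this assumption, and we determine exactly when it does.

\paragraph{A simple example.}
A hidden bit starts at $1$, the agent takes $H$ binary actions, and the final bit is the reward. Suppose that at every step one unknown action resets the bit to $0$. This is a combination lock, and opening it takes about $2^H$ episodes. Suppose instead that each action at each step either flips the bit or leaves it alone. Then $H+1$ episodes determine the value of every plan.

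Now replace the bit by a unit vector, and the flips by unknown, non-commuting rotations through angles of order $1/H$. Under random play the final vector concentrates in a ball of radius about $H^{-1/2}$, while the best plan may end far from this ball. As in the lock, random play almost never sees the states that matter. Nevertheless, in each fixed dimension, polynomially many episodes suffice.

\paragraph{The lock is the only obstruction.}
The lock uses two operations: one keeps a piece of information indefinitely and the other erases it. We prove that in every compact matrix semigroup without such a pair, the cost of learning is polynomial in the horizon. The main step is an extrapolation inequality. It bounds the error of a candidate model on a long trajectory by its errors on trajectories that retain a few short pieces of the original and join them by arbitrary shortcuts. A learner can produce such trajectories by splicing policies it has already tried.

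\paragraph{Scope.}
We count episodes and treat the latent dimension as fixed. The exponent has to grow with the dimension (Corollary~\ref{cor:rates}). Our learner is not computationally efficient, and the semigroup $\{\pm1\}$ already encodes learning parity with noise, as in~\cite{kmr}. The matrices may depend on the step and the observed transition, whereas in~\cite{das} they depend only on the action. The upper bounds include that case; the lower bounds use the dependence on the step.

\paragraph{Relation to prior work.}
Polynomial guarantees for POMDPs and predictive state representations typically depend on a revealing or stability parameter~\cite{liu,cbm}. The recent guarantee for quantum processes with memory depends on the norm of a recovery map~\cite{lum}, and that for regular decision processes depends on state distinguishability~\cite{ronca}. Our bounds have no such parameter.

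The closest result is due to Kwon, Mannor, Caramanis and Efroni~\cite{kwon}. They learn latent MDPs, whose hidden state is random but never changes, without separation assumptions. We take from them the use of segmented policies and of an induction that removes one context at a time. Our count of known pairs follows Kearns and Singh~\cite{ks}.

Braverman, Rao, Raz and Yehudayoff~\cite{brry} showed that words of small Hamming weight hit regular branching programs. Our extrapolation inequalities are quantitative analogues for continuous dynamics. Gavald\`a, Tesson and Th\'erien~\cite{gtt} related the computational cost of query learning to the algebra of finite monoids. The proof of our sharp inequality combines the derivative cones of hyperbolic polynomials~\cite{garding,renegar} with a barrier function of the kind used in~\cite{mss}.

\paragraph{Contributions.}
(1) A classification of all compact matrix semigroups by the sample complexity of RL (Theorem~\ref{thm:main}).
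(2) A dichotomy for POMDPs with a random hidden initial state, arbitrary observation noise and hidden transitions from a monoid of maps: learning is polynomial exactly for groups (Theorem~\ref{thm:hidden}).
(3) The optimal constant with which random play covers every plan under unitary dynamics (Theorem~\ref{thm:sharp}), and upper and lower sample bounds with exponents linear in the dimension (Corollary~\ref{cor:rates}).

\section{Preliminaries}

\paragraph{Episodic RL.}
There are $S\ge2$ observable states, $K\ge2$ actions and a horizon $H\ge2$. An episode starts at a known state $s_0$, produces $(a_1,s_1,\dots,a_H,s_H)$, and earns $\sum_tR(s_t)$ for a known $R$ with values in $[0,1]$. Random or unknown rewards are recorded in the state. Policies may be randomized and are defined on all histories. We write $P^\pi_\theta$ for the law of an episode under policy $\pi$ in model $\theta$, and $*$ for the true model.

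The \emph{sample complexity} of a class is the least $n$ such that some learner, for every $R$ and every model in the class, uses $n$ episodes and returns an $\eps$-optimal policy with probability at least $3/4$.

\paragraph{Operators.}
Norms are Euclidean or operator norms, and $\preceq$ is the L\"owner order. A compact semigroup is a nonempty compact set $\M\subset\R^{d\times d}$ closed under products. Its elements have bounded powers, so their eigenvalues lie in the closed unit disc. Let $\nu(A)$ be the number of eigenvalues of $A$ on the unit circle, with multiplicity. The $j$th elementary symmetric polynomial is $e_j$.

\section{Learning Unknown Operators}\label{sec:learn}

\subsection{The model}

\begin{definition}[$\M$-process]\label{def:model}
Fix a compact semigroup $\M$ and a bound $B\ge1$ on the norms of its elements. A model consists of an initial latent $x_0\in\R^d$ and, for each step $t$ and triple $e=(s,a,s')$, a matrix $A_t(e)\in\M$, a vector $y_t(e)$ and a scalar $b_t(e)$. We require $\nrm{x_0},\nrm{y_t(e)},|b_t(e)|\le B$. If $s_{t-1}=s$ and $a_t=a$, then $s_t=s'$ with probability
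\begin{equation}\label{eq:model}
b_t(e)+\langle y_t(e),x_{t-1}\rangle,
\end{equation}
and in that case $x_t=A_t(e)x_{t-1}$. The numbers~\eqref{eq:model} must form a distribution over $s'$ after every reachable history. All parameters are unknown, and $x_t$ is never observed.
\end{definition}

A finite-horizon OLDP whose maps generate a bounded semigroup is a special case. Vectorise the latent, rescale each reward to $[0,1]$, round it to a random bit with the same mean, and append the bit to the state. Definition~\ref{def:model} also lets the latent influence the observable transitions. The latent is a function of the history, so the optimal value equals that of an agent who sees it.

\subsection{The trichotomy}

\begin{definition}
The semigroup $\M$ is \emph{locked} if $\nu$ is not constant on $\M$. It is \emph{fading} if $\nu$ is constant and some element has an eigenvalue with $0<|\lambda|<1$. Otherwise it is \emph{reversible}.
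\end{definition}

Reversible semigroups may contain singular matrices, but what they erase is erased within a bounded number of steps.

\begin{proposition}[Locks]\label{prop:lock}
$\M$ is locked if and only if it contains idempotents $\Pi\ne\Pi'$ with $\Pi\Pi'=\Pi'\Pi=\Pi'$.
\end{proposition}

\begin{theorem}[Trichotomy]\label{thm:main}
There are $c,C>0$, depending only on $\M$ and $B$, such that for $0<\eps\le1/3$ the sample complexity $n$ of $\M$-processes satisfies the following.
\begin{enumerate}
\item[(i)] If $\M$ is reversible, then $n\le(SKH/\eps)^C$.
\item[(ii)] If $\M$ is fading, then
$\frac34K^{\min\{H-1,\,\lfloor c\log(1/(3\eps))\rfloor\}}-1\le n\le(SK)^{C\log(SH/\eps)}$.
\item[(iii)] If $\M$ is locked, then $n\ge\frac34K^{H-1}-1$.
\end{enumerate}
\end{theorem}

For fixed $S$ and $K$, the sample complexity is therefore polynomial in $H$ and $1/\eps$ unless $\M$ is locked. The fading case is strictly harder than the reversible one: for $S=2$, $H=\lceil1/\eps\rceil$ and small $\eps$, its sample complexity is $K^{\Theta(\log(1/\eps))}$.

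Quantum control exhibits all three cases. Unitary conjugations form a reversible semigroup. Unitary conjugations followed by depolarising noise of strength in $[\gamma,1]$, with $0<\gamma<1$, form a fading one. If the strength ranges over $[0,1]$, the semigroup is locked.

\subsection{A hidden initial latent}

Let $\M$ now be a set of maps $[d]\to[d]$ that contains the identity and is closed under composition. In an \emph{$\M$-POMDP}, each episode draws a hidden $q_0\in[d]$ from an unknown prior, and
\[
s_t\sim P_t(\cdot\mid s_{t-1},a_t,q_{t-1}),\qquad q_t=A_t(s_{t-1},a_t,s_t)(q_{t-1}).
\]
The kernels $P_t$ and the maps $A_t(\cdot)\in\M$ are unknown and otherwise arbitrary. An optimal policy may have to infer $q_t$ from its observations.

\begin{theorem}[Groups are exactly the learnable monoids]\label{thm:hidden}
Let $0<\eps\le1/3$. If $\M$ consists of permutations, the sample complexity of $\M$-POMDPs is at most $(SKH/\eps)^C$, where $C$ depends only on $d$. Otherwise it is at least $\frac34K^{H-1}-1$.
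\end{theorem}

Latent MDPs are the case $\M=\{\mathrm{id}\}$, for which~\cite{kwon} obtain a better exponent than ours. The theorem also covers any finite matrix group acting on a latent drawn from a prior of bounded support size. For such systems it handles both open cases of~\cite{das} at once.

\subsection{The learner}

The upper bounds rest on the following extrapolation inequality.

\begin{proposition}[Shortcuts]\label{prop:short}
Suppose $\nu\equiv r\ge1$ on $\M$. There are a constant $C$ and numbers $\Delta_L\le Ce^{-L/C}$, which vanish for $L\ge2^d$ if $\M$ is reversible, with the following property. Let each of $M_1,\dots,M_m$ be a product of at least $L$ elements of $\M$. Let $T_{i,i+1}=I$, and let $T_{ij}\in\M$ be arbitrary for $j>i+1$. For a chain $\I=\{1=i_1<\dots<i_l=m\}$ put
\[
M_\I=M_{i_l}T_{i_{l-1}i_l}M_{i_{l-1}}\cdots T_{i_1i_2}M_{i_1}.
\]
Then for all $x,y$,
\[
|y^\top M_m\cdots M_1x|\le(Cm)^r\Bigl(\max_{|\I|\le2r}|y^\top M_\I x|+\Delta_L\nrm x\nrm y\Bigr).
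\]
\end{proposition}

The shortcuts $T_{ij}$ need not resemble the products they replace. The learner obtains them as follows.

\paragraph{Splicing.}
Let $\Psi$ be a list of policies. A \emph{schedule} cuts a time interval into $k$ consecutive, possibly empty segments and assigns a policy from $\Psi$ to each. To run it, first play one independent auxiliary episode for each segment, using that segment's policy. The steps of this episode before the segment begins are the segment's \emph{fictitious past}. In the main episode, each policy acts during its segment as if the history were its fictitious past followed by the real steps of that segment.

Let $\xi$ be the random policy obtained by drawing $k-1$ cut times uniformly from $\{0,\dots,H\}$, drawing $k$ policies uniformly from $\Psi$, and generating the fictitious pasts. Put
\[
D_\Psi(\theta)=\E_\xi\TV(P^\xi_\theta,P^\xi_*).
\]

\begin{proposition}[Transfer]\label{prop:transfer}
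Fix $\eps_0\in(0,1)$ and a class for which Theorem~\ref{thm:main} or~\ref{thm:hidden} asserts an upper bound. There are a constant $k$ and integers $Z,\Lambda\ge1$, independent of the true model, with the following property. Let $\pi_0$ be the uniform policy, let $\pi_1,\dots,\pi_{Z^2+1}$ be arbitrary, and put $\Psi_j=(\pi_0,\dots,\pi_{j-1})$. Then for some $j\ge1$,
\begin{equation}\label{eq:transfer}
\TV(P^{\pi_j}_\theta,P^{\pi_j}_*)\le\eps_0+\Lambda D_{\Psi_j}(\theta)\qquad\text{for every model }\theta.
\end{equation}
Both $Z$ and $\Lambda$ are at most $(SKH/\eps_0)^C$, except that in the fading case $\Lambda\le(SK)^{C\log(SH/\eps_0)}$.
\end{proposition}

In round $j$, the learner collects spliced episodes from $\Psi_j$ and keeps the models that fit them. It takes $\pi_j$ to be an optimal policy of the most optimistic such model. After $Z^2+1$ rounds it returns the $\pi_j$ with the best empirical return. Details and proofs are in Appendix~\ref{app:learn}.

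\section{What Random Play Covers}\label{sec:sharp}

When no observable state has to be navigated, splicing is unnecessary and the exact extrapolation constant can be found. For a plan $a=(a_1,\dots,a_H)$ write $U_a=U_H(a_H)\cdots U_1(a_1)$.

\begin{theorem}[Sharp L\"owner coverage]\label{thm:sharp}
Let the $U_t(\cdot)$ be $N\times N$ unitaries and let $\rho\succeq0$. Let $a_1,\dots,a_H$ be independent, and let $w$ be a plan with $p_t=\Pr(a_t=w_t)>0$ for all $t$. Put $z_t=(1-p_t)/p_t$. Then
\[
U_w\rho U_w^*\preceq\Phi_N\,\E\bigl[U_a\rho U_a^*\bigr],\qquad\Phi_N=\sum_{j=0}^{N-1}e_j(z_1,\dots,z_H).
\]
For every $N$, $H$ and choice of action laws, no smaller constant is valid, even for real orthogonal matrices.
\end{theorem}

The importance weight of $w$ is $\prod_tp_t^{-1}=\sum_{j\le H}e_j(z)$. The theorem truncates this sum at degree $N-1$. For uniform actions it replaces $K^H$ by
\begin{equation}\label{eq:phi}
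\Phi_N=\sum_{j<N}\binom Hj(K-1)^j.
\end{equation}
This applies also to free groups, for which exact history tables have exponential size~\cite{das}.

\begin{corollary}[Ordered products]\label{cor:rates}
Suppose each episode returns one bit with mean $v(a)=\frac12+\langle y,U_ax\rangle$. Here the $U_t(\cdot)\in O(d)$, $\nrm x\le1$ and $\nrm y\le\frac12$ are unknown. Let $\Phi$ be as in~\eqref{eq:phi}. With success probability $3/4$ and absolute constants $c,C$:
\begin{enumerate}
\item[(i)] $\widetilde O(KHd^2\,\Phi_{2d}/\eps^2)$ uniformly random episodes suffice to estimate all $K^H$ values within $\eps$.
\item[(ii)] If $d$ is even and $\eps$ is small enough in terms of $d,K,H$, then $c\,\Phi_{2d}/\eps^2$ uniformly random episodes are necessary, even for one value.
\item[(iii)] If $d\ge2$, $H\ge CKd$ and $\eps\le1/8$, every adaptive learner needs $c(cKH/d)^{d-1}/\eps^2$ episodes to find an $\eps$-optimal policy.
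\end{enumerate}
\end{corollary}

In the range of (ii), the cost of evaluation from random play is thus determined up to logarithms and the number of unknown parameters. For control, the exponent of $H$ lies between $d-1$ and $2d$. The proofs are in Appendix~\ref{app:sharp}.

\section{Conclusion}

For bounded operator dynamics of fixed dimension, exponential dependence on the horizon arises exactly when the same information can be either kept or erased. Non-commutativity and poor observability do not cause it. We have not determined the optimal exponents in Theorems~\ref{thm:main} and~\ref{thm:hidden}. We also leave open random initial latents for infinite groups, and unbounded groups such as $SE(3)$.

\appendix

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

For $A\in\M$, let $\Pi_A$ be the spectral projection for the eigenvalues on the unit circle. These eigenvalues are semisimple, because $A$ has bounded powers. Along some sequence $n\to\infty$ their $n$th powers all tend to $1$, and then $A^n\to\Pi_A$. Hence $\Pi_A\in\M$, and its rank is $\nu(A)$.

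\subsection{Proof of Proposition~\ref{prop:lock} and of the lower bounds}

Idempotents as in the proposition have different ranks, so $\nu$ is not constant. Conversely, let $\nu(A)>\nu(A')$. Put $\Pi=\Pi_A$, $M=\Pi\,\Pi_{A'}\Pi$ and $\Pi'=\Pi_M$. As a limit of powers of $M$, the idempotent $\Pi'$ satisfies $\Pi\Pi'=\Pi'\Pi=\Pi'$. Its rank is at most $\nu(A')$, so $\Pi'\ne\Pi$. This proves the proposition.

For the lower bounds in Theorem~\ref{thm:main} we choose $A,A^\circ\in\M$, a unit vector $x_0$ and a length $l$.
\begin{itemize}
\item If $\M$ is locked, take $A=\Pi$, $A^\circ=\Pi'$, $x_0\in\im(\Pi-\Pi')$, $l=H-1$ and $\lambda=1$.
\item If $\M$ is fading, take $A$ with an eigenvalue $0<|\lambda|<1$, and $A^\circ=\Pi_A$. Let $l\le H-1$ be maximal with $|\lambda|^l\ge3\eps$. Choose $x_0\in\ker\Pi_A$ with $\nrm{A^lx_0}\ge|\lambda|^l$.
\end{itemize}
Draw $w\in[K]^l$ uniformly. At step $t\le l$, action $w_t$ applies $A$ and every other action applies $A^\circ$. Then $x_l=A^lx_0$ if $w$ is played, and $x_l=0$ otherwise. Choose $\nrm y\le1$ with $\langle y,A^lx_0\rangle=|\lambda|^l$. The observable state is always $s_0$, with reward $0$, except that step $l+1$ visits a state of reward $1$ with probability $\langle y,x_l\rangle$.

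An $\eps$-optimal policy plays $w$ with probability at least $2/3$. Fix the learner's randomness and consider the run in which it sees no reward. It tries at most $n$ words, and its output plays at most one word with probability $2/3$ or more. It fails for every other $w$. Hence $(n+1)/K^l\ge3/4$.

For Theorem~\ref{thm:hidden}, let $A$ be the identity, let $A^\circ$ be a non-surjective map, and take $q_0$ outside its image. Reward the event $q_{H-1}=q_0$ at step $H$. The same argument applies.\qed

\subsection{Proof of Proposition~\ref{prop:short}}

We first treat isometries.

\begin{lemma}\label{lem:iso}
Let $E_1,\dots,E_m$ be Euclidean spaces of dimension $r$, let $G_{ij}:E_i\to E_j$ be linear isometries for $i<j$, and let $x_1\in E_1$. For a chain $\I$ from $1$ to $j$, let $x_\I\in E_j$ be the image of $x_1$ under its $|\I|-1$ successive maps, which we call hops. Write $x_j$ for $x_{\{1,\dots,j\}}$. For every subspace $W\subset E_j$ of dimension $n$,
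\[
\dist(x_j,W)\le C_n\max_{|\I|\le2n+2}\dist(x_\I,W),\qquad C_n=(4m\sqrt r)^n.
\]
In particular, $|y(x_m)|\le C_{r-1}\max_{|\I|\le2r}|y(x_\I)|$ for every linear functional $y$ on $E_m$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, all the vectors have the same norm. Let $n\ge1$ and call the maximum $\eta$. Put $W_j=W$, and for $i<j$ put
\[
W_i=G_{ij}^{-1}W,\qquad W_i'=G_{i,i+1}^{-1}W_{i+1}.
\]
Then $\dist(x_1,W_1)\le\eta$. Fix $i<j$, let $P,P'$ be the orthogonal projections onto $W_i,W_i'$, and put $Q=(I-P')P$. We have
\begin{equation}\label{eq:step}
\dist(x_{i+1},W_{i+1})=\dist(x_i,W_i')\le\dist(x_i,W_i)+\nrm{Qx_i}.
\end{equation}

Let $z=x_\I\in E_i$ with $|\I|\le2n$. Extending $\I$ to $j$, either directly or through $i+1$, shows that $z$ is within $\eta$ of both $W_i$ and $W_i'$. Hence $\nrm{Qz}\le2\eta$.

Choose an orthonormal basis $u_1,\dots,u_n$ of $W_i$ and numbers $\sigma_l\in[0,1]$ such that $\nrm{Qx}^2=\sum_l\sigma_l^2\langle u_l,x\rangle^2$ for all $x$. The subspace $V_l=W_i\cap u_l^\perp$ has dimension $n-1$, and every $z$ as above satisfies
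\[
\sigma_l\dist(z,V_l)\le\dist(z,W_i)+\sigma_l|\langle u_l,z\rangle|\le3\eta.
\]
By induction, $\sigma_l|\langle u_l,x_i\rangle|\le\sigma_l\dist(x_i,V_l)\le3C_{n-1}\eta$. So $\nrm{Qx_i}\le3\sqrt r\,C_{n-1}\eta$. Summing~\eqref{eq:step} gives
\[
\dist(x_j,W)\le(1+3m\sqrt r\,C_{n-1})\eta\le C_n\eta.
\]
For the last assertion, take $W=\ker y$ when $y\ne0$.
\end{proof}

The next lemma collects facts from the classical theory of compact semigroups in the quantitative form we need.

\begin{lemma}\label{lem:structure}
Let $\nu\equiv r\ge1$, and let $\mathfrak J$ be the set of elements of $\M$ of rank $r$.
\begin{enumerate}
\item[(a)] Every product of at least $L$ elements of $\M$ is within $\Delta_L$ of $\mathfrak J$, with $\Delta_L$ as in Proposition~\ref{prop:short}.
\item[(b)] The spaces $\im J$, $J\in\mathfrak J$, carry Euclidean norms such that any element of $\M$ mapping one of them into another does so isometrically.
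\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $r=d$ then $\mathfrak J=\M$, so let $r<d$. The exterior powers $\wedge^{r+1}A$, $A\in\M$, form a compact semigroup in which every element has spectral radius less than $1$. Let $B'\ge1$ bound its norms.

Suppose it has arbitrarily long products of norm greater than $1/2$. For such a product, the successive images of a suitable unit vector have norms in $[1/(2B'),B']$. As the length grows, two of these images become arbitrarily close. Passing to a limit gives an element with a nonzero fixed vector, which is impossible. So all products of some fixed length have norm at most $1/2$, and the norms decay exponentially with the length.

If $\M$ is reversible, these exterior powers are nilpotent. By Levitzki's theorem~\cite{rr}, a semigroup of nilpotent matrices is simultaneously strictly triangularisable. Products of length at least $\binom d{r+1}$ then vanish.

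It remains to bound the distance from $A$ to $A\Pi_A\in\mathfrak J$ by a constant times $\nrm{\wedge^{r+1}A}$. Let $\omega$ be the unit volume form of $\im\Pi_A$, and let $z\in\ker\Pi_A$. Then $(\wedge^{r+1}A)(\omega\wedge z)=\pm\,\omega\wedge Az$, so
\[
\dist(Az,\im\Pi_A)\le\nrm{\wedge^{r+1}A}\nrm z.
\]
Since $Az\in\ker\Pi_A$, its norm is at most $\nrm{I-\Pi_A}$ times this distance. Hence $\nrm{A-A\Pi_A}\le(1+B)^2\nrm{\wedge^{r+1}A}$.

(b) Fix an idempotent $\Pi\in\M$ and put $E=\im\Pi$. Every element of $\M$ has rank at least $r$. So $\Pi\M\Pi$ acts on $E$ as a compact subsemigroup of $GL(E)$, hence as a compact group, and it preserves a Euclidean norm $|\cdot|$.

For $J\in\mathfrak J$ we have $\im J=JE$, because $J\Pi$ has rank $r$. If $z=Ju$ with $u\in E$, then $|\Pi Az|=|\Pi AJ\Pi u|=|u|$ for all $A\in\M\cup\{I\}$. So $z\mapsto|\Pi z|$ gives the required norms.
\end{proof}

To prove the proposition, replace each $M_i$ by some $J_i\in\mathfrak J$ within distance $\Delta_L$. By telescoping, the product along any chain changes by at most $mB^2\Delta_L$. Now apply Lemma~\ref{lem:iso} with $E_i=\im J_i$, $G_{ij}=J_jT_{ij}$ and $x_1=J_1x$.\qed

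\subsection{Proof of Proposition~\ref{prop:transfer}: typical paths}

For $\M$-POMDPs put $B=1$. The constant $k$ is specified in each of the next two subsections. Let
\[
\zeta=\frac{\eps_0}{16B^3SH^3},\qquad\delta=\frac{\zeta}{2kB^2SH}.
\]
In an $\M$-process, partition the ball of radius $B^2$ into at most $(C/\delta)^d$ cells of diameter at most $\delta$. The \emph{node} at time $t$ consists of $t$, $s_t$ and the cell of the true latent. In an $\M$-POMDP, the node is $(t,s_t,q_t)$. Let $Z$ be the number of nodes and put $\alpha=\zeta/Z^2$. Nodes are used only in the analysis.

A path is \emph{regular} if, on every run of $l$ consecutive steps, the product of the true transition probabilities is at least $\zeta S^{-l}$. In an $\M$-POMDP these probabilities are conditional on the hidden states. Given the past and a sequence of $l$ future states, the probabilities that a policy assigns to the action sequences sum to one. So each run violates the condition with probability at most $\zeta$.

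A pair of nodes is \emph{known} to $\Psi$ if some policy in $\Psi$ produces a regular episode through both with probability at least $\alpha$. A path is \emph{typical} if it is regular and all pairs of its nodes are known. Subpaths of typical paths are typical.

There are at most $Z^2$ pairs. So for some $j\le Z^2+1$, adding $\pi=\pi_j$ to $\Psi=\Psi_j$ makes no new pair known. For this $j$,
\begin{equation}\label{eq:atyp}
P_*^\pi(\text{not typical})\le H^2\zeta+Z^2\alpha\le2H^2\zeta.
\end{equation}
We prove~\eqref{eq:transfer} for this $j$. Note that $\xi$ uses each schedule with probability at least $\kappa=((H+1)(Z^2+1))^{-k}$.

\subsection{Proof of Proposition~\ref{prop:transfer} for $\M$-processes}

Let $\nu\equiv r$ on $\M$. The semigroup $\M'=\M\oplus\M\oplus\{1\}$ has the same type as $\M$, with $\nu\equiv r'=2r+1$. Take $k=4r'$.

Fix $\theta$. Use~\eqref{eq:model} to define $P_\theta(s'\mid h,a)$ and $P_*(s'\mid h,a)$ on all histories $h$, reachable or not. Both are at most $2B^3$ in absolute value. For $h$ of length $t-1$, let $f_{t,s'}(h,a)$ be the first minus the second. Coupling the two processes until they first differ gives
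\begin{equation}\label{eq:sim}
\TV(P^\pi_\theta,P^\pi_*)\le\sum_{t,s'}\E_*^\pi|f_{t,s'}|.
\end{equation}
In the other direction, under any policy,
\[
P_*(h,a)f_{t,s'}(h,a)=\bigl[P_*(h,a)-P_\theta(h,a)\bigr]P_\theta(s'\mid h,a)+P_\theta(h,a,s')-P_*(h,a,s').
\]
Summing absolute values gives
\begin{equation}\label{eq:back}
\E_\xi\E_*^\xi|f_{t,s'}|\le6B^3D_\Psi(\theta).
\end{equation}

\emph{Bridges.} Fix a typical episode, a step $t$ and a state $s'$. Let $h$ be the first $t-1$ steps of the episode and let $a$ be its next action. Consider histories $h'$ of the same length that end in the same observable state. For these,
\[
f_{t,s'}(h',a)=y^\top M(h')x.
\]
Here $M(h')$ is the ordered product of the matrices $A^\theta\oplus A^*\oplus1\in\M'$ along $h'$, the vector $x$ is $(x_0^\theta,x_0^*,1)$, and $y$ does not depend on $h'$. Both vectors have norm at most $3B$.

Cut $h$ into $m$ blocks with lengths in $[L,2L)$. If $t-1<L$, use a single block. For blocks $i,i'$ with $i'>i+1$, let $u$ be the node at the end of block $i$ and let $u'$ be the node at the start of block $i'$. Some $\psi\in\Psi$ witnesses that this pair is known. Draw an episode of $\psi$ conditioned to be regular and to visit $u$ and $u'$, and stop it at $u'$. Call it the \emph{donor}, and call its part from $u$ to $u'$ the \emph{bridge}. Draw the donors independently for all pairs of blocks.

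For a chain $\I$, let $h_\I$ consist of the blocks in $\I$ joined by the bridges. Apply Proposition~\ref{prop:short} to $\M'$, with the products along the bridges as shortcuts. Taking expectations over the donors gives
\begin{equation}\label{eq:chains}
|f_{t,s'}(h,a)|\le(CH)^{r'}\Bigl(\sum_{|\I|\le2r'}\E|f_{t,s'}(h_\I,a)|+9B^2\Delta_L\Bigr).
\end{equation}
For a single block this is trivial.

\emph{Splicing produces the bridged histories.} Fix $\I$ with $|\I|\le2r'$, and fix the values of its donors. The history $h_\I$ has fewer than $k$ pieces. Each is copied from a regular source episode, and consecutive sources share a node at their junction.

The true latent along $h_\I$ therefore differs from the latent of the current source by a sum of at most $k$ terms. Each term is a jump of norm at most $\delta$, multiplied by an element of $\M\cup\{I\}$. So each transition probability differs from its source value by at most $kB^2\delta=\zeta/(2SH)$. The source value is at least $\zeta/S$. Hence the product of transition probabilities along $h_\I$ is at least $(1-\frac1{2H})^H\ge\frac12$ times the product of the source values.

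Consider the schedule that uses the witnessing policy on each bridge, and the uniform policy on each block of $\I$ and after time $t-1$. It has at most $k$ segments. Consider the following event: $\xi$ uses this schedule, the fictitious past of each bridge is the initial part of its donor, and the main episode begins with $(h_\I,a)$.

On each bridge the policy then sees exactly the donor's history. So the probability of the event is at least $\kappa/(2K)$ times one factor for each piece. A block contributes at least $\zeta(SK)^{-2L}$, by regularity. A bridge contributes the unconditioned probability of its donor, which is at least $\alpha$ times the conditioned one. The event thus has probability at least $\chi$ times the probability of the chosen donor values, where
\[
\chi=\frac{\kappa}{2K}\bigl(\alpha\zeta(SK)^{-2L}\bigr)^k.
\]
Different donor values give disjoint events. By~\eqref{eq:back},
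\[
\E|f_{t,s'}(h_\I,a)|\le6B^3D_\Psi(\theta)/\chi.
\]

\emph{Conclusion.} There are at most $H^{2r'}$ chains in~\eqref{eq:chains}. On atypical episodes use $|f_{t,s'}|\le4B^3$ and~\eqref{eq:atyp}. Then~\eqref{eq:sim} gives
\[
\TV(P^\pi_\theta,P^\pi_*)\le\frac{\eps_0}2+SH(CH)^{r'}\Bigl(9B^2\Delta_L+\frac{6B^3H^{2r'}}{\chi}D_\Psi(\theta)\Bigr).
\]
In the reversible case a constant $L$ gives $\Delta_L=0$. In the fading case some $L=O(\log(SH/\eps_0))$ makes its contribution at most $\eps_0/2$. The coefficient of $D_\Psi(\theta)$ has the stated size in both cases.\qed

\subsection{Proof of Proposition~\ref{prop:transfer} for $\M$-POMDPs}

Here $G=\M\times\M$ is a finite group. Put
\[
j_0=2|G|,\qquad k_n=1+n(j_0+1),\qquad k=k_{2d},\qquad\gamma=\Bigl(\frac{\alpha\zeta}{|G|SK}\Bigr)^{j_0}.
\]

Fix $\theta$. A \emph{context} is an initial hidden state of the true model or of $\theta$; we call those of the first kind \emph{true}. The \emph{position} of a history is $v=(t,s_t,g)$, where $g\in G$ is the pair of composed permutations in the two models. A context and a position determine the hidden state.

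For a continuation $\sigma$ from $v$, let $\ell(v,\sigma)\in[0,1]^{2d}$ list the product of transition probabilities in each context. For a policy $\psi$, let $\psi(\sigma)$ be the product of its action probabilities along $\sigma$. For a schedule $\mu$, define $\mu(\sigma)$ in the same way, averaged over the fictitious pasts. This weight does not depend on the real past, and it is multiplicative when schedules are concatenated.

Products of vectors are entrywise. For $\omega\in\R^{2d}$, let $F(\omega)$ be the sum of its true entries minus the sum of the others. Define the seminorm
\[
\nrm\omega_{v,j}=\max_\mu\sum_\sigma\mu(\sigma)\,|F(\omega\,\ell(v,\sigma))|,
\]
where $\sigma$ runs to time $H$ and $\mu$ has $j$ segments. It is nondecreasing in $j$.

\emph{Step 1: if a true context has a typical path from $v$ to $v'$, then some schedule with $j_0$ segments takes it from $v$ to $v'$ with probability at least $\gamma$.}

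Let $u_1,\dots,u_m$ be the nodes of the path. From $u_i$, the uniform policy repeats the next step of the path with probability at least $\zeta/(SK)$. Let $g_{i,i+1}\in G$ be the element applied by that step.

For $i'>i+1$, a segment run by a policy witnessing $(u_i,u_{i'})$ leads from $u_i$ to $u_{i'}$ with probability at least $\alpha$. Indeed, when the auxiliary episode visits $u_i$, the segment has the law of that episode's continuation. So for some $g_{ii'}\in G$, the segment reaches $u_{i'}$ and applies $g_{ii'}$ with probability at least $\alpha/|G|$.

Apply Lemma~\ref{lem:iso} to the $g_{ii'}$ in the regular representation of $G$. Start from the basis vector of the identity, and let $y$ be the coordinate of $g_{m-1,m}\cdots g_{12}$. Since $y(x_m)=1$, some chain with fewer than $2|G|$ hops has this same product. Use one segment for each hop.

\emph{Step 2: induction on the number of contexts.}
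Let $F_{v,\sigma}$ be $F$ with those true contexts omitted whose path from $v$ along $\sigma$ is not typical. Put $\Lambda_0=3dSKH/\gamma$. We claim that if $\omega\ge0$ has at most $n$ nonzero entries, then for every $v$ and every policy $\psi$,
\begin{equation}\label{eq:contexts}
\sum_\sigma\psi(\sigma)\bigl[F_{v,\sigma}(\omega\,\ell(v,\sigma))\bigr]_+\le\Lambda_0^n\nrm\omega_{v,k_n}.
\end{equation}
The left side vanishes if the support of $\omega$ has no true context. This covers $n=0$. Otherwise put $\eta=\nrm\omega_{v,k_n}$.

Call $v'$ \emph{accessible} if some schedule $\mu$ with $j_0$ segments takes some true context in the support of $\omega$ from $v$ to $v'$ with probability at least $\gamma$. Fix such a $\mu$ and put
\[
\omega_{v'}=\omega\sum_{\sigma:\,v\to v'}\mu(\sigma)\ell(v,\sigma).
\]
In particular $\omega_v=\omega$. Let $e$ be one step from $v'$ to $v''$. Concatenating schedules, with a uniform segment for $e$, and using the triangle inequality gives
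\begin{equation}\label{eq:refs}
\nrm{\omega_{v'}}_{v',k_{n-1}}\le\eta,\qquad\nrm{\omega_{v'}\ell(v',e)}_{v'',k_{n-1}}\le K\eta.
\end{equation}

Let $\sigma$ have steps $\sigma_1,\sigma_2,\dots$ and positions $v=v_0,v_1,\dots$. Let $m$ be maximal such that $v_0,\dots,v_m$ are all accessible. For $1\le i\le m$, let $c_i\ge0$ be maximal such that
\[
\beta_i=\omega_{v_{i-1}}\ell(v_{i-1},\sigma_i)-c_i\omega_{v_i}\ge0.
\]
The vector $\omega_{v_i}$ is nonzero, and both terms are supported within the support of $\omega$. So $\beta_i$ has at most $n-1$ nonzero entries. With $\lambda_i=c_1\cdots c_i$, telescoping gives
\begin{equation}\label{eq:decomp}
\omega\,\ell(v,\sigma)=\sum_{i=1}^m\lambda_{i-1}\beta_i\,\ell(v_i,\sigma_{>i})+\lambda_m\omega_{v_m}\ell(v_m,\sigma_{>m}).
\end{equation}
We also have $\lambda_i\omega_{v_i}\le\omega\,\ell(v,\sigma_{\le i})$. Reading this at the true context that makes $v_i$ accessible, $\gamma\lambda_i$ is at most the sum of the true entries of $\ell(v,\sigma_{\le i})$. Summing over prefixes all of whose positions are accessible, we get
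\begin{equation}\label{eq:weights}
\sum_{\sigma_{\le i}}\psi(\sigma_{\le i})\lambda_i\le\frac d\gamma,\qquad\sum_{\sigma_{\le i}}\psi(\sigma_{\le i})\lambda_{i-1}\le\frac{Sd}\gamma.
\end{equation}

Apply $[F_{v,\sigma}(\cdot)]_+$ to~\eqref{eq:decomp} term by term, and sum against $\psi$. On nonnegative vectors, $F_{v,\sigma}\le F_{v_i,\sigma_{>i}}$. So the induction hypothesis applies to the $i$th term after each prefix $\sigma_{\le i}$. By~\eqref{eq:refs},
\[
\lambda_{i-1}\nrm{\beta_i}_{v_i,k_{n-1}}\le(K\lambda_{i-1}+\lambda_i)\eta.
\]
By~\eqref{eq:weights}, these terms together contribute at most $H(SK+1)(d/\gamma)\Lambda_0^{n-1}\eta$.

Consider the last term of~\eqref{eq:decomp}. If $v_m$ is not at time $H$, then $v_{m+1}$ is inaccessible. By Step~1, $F_{v,\sigma}$ then omits every true context in the support of $\omega$, so the term contributes nothing. If $v_m$ is at time $H$, it contributes at most $\lambda_m|F(\omega_{v_m})|\le\lambda_m\eta$. The total of these contributions is at most $d\eta/\gamma$. This proves~\eqref{eq:contexts}.

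\emph{Conclusion.} Let $v$ be the initial position and let $\omega$ consist of the two priors. Then
\[
\TV(P_\theta^\pi,P_*^\pi)=\sum_\sigma\pi(\sigma)\bigl[F(\omega\,\ell(v,\sigma))\bigr]_+,\qquad\nrm\omega_{v,k}\le2D_\Psi(\theta)/\kappa.
\]
The omitted contexts carry total mass $P_*^\pi(\text{not typical})\le\eps_0$. So~\eqref{eq:contexts} gives~\eqref{eq:transfer} with $\Lambda=\lceil2\Lambda_0^{2d}/\kappa\rceil$.\qed

\subsection{Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:hidden}}

Put $\eps_0=\eps/(4H)$ and $\eta=\eps_0/(6\Lambda)$. Choose a finite set $\Theta$ of models such that every model is within $\eta$ of a member in total variation, simultaneously for all policies. We can take $\log|\Theta|\le\mathrm{poly}(S,K,H)\log(1/\eta)$. For $\M$-processes this follows from~\eqref{eq:sim}, since telescoping shows that the predictions are $O(H)$-Lipschitz in the parameters. For $\M$-POMDPs, discretise the prior and the kernels. Let $\theta_0\in\Theta$ approximate the true model.

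In round $j$, draw $m$ independent spliced policies $\xi_i$ from $\Psi_j$, and one episode $\tau_i$ from each. We use Scheff\'e tests~\cite{dl}. For $\theta',\theta''\in\Theta$ let $E^\xi=\{\tau:P^\xi_{\theta'}(\tau)>P^\xi_{\theta''}(\tau)\}$. Keep $\theta\in\Theta$ if, for every such pair,
\[
\Bigl|\frac1m\sum_{i=1}^m\bigl(\mathbf 1\{\tau_i\in E^{\xi_i}\}-P_\theta^{\xi_i}(E^{\xi_i})\bigr)\Bigr|\le2\eta.
\]
By Hoeffding's inequality, some $m=O(\eta^{-2}\log(Z|\Theta|))$ puts all these averages, in all rounds, within $\eta$ of their means with probability at least $7/8$. Then $\theta_0$ is kept. If $\theta$ is kept, the pair $(\theta,\theta_0)$ shows that $\E_\xi\TV(P_\theta^\xi,P_{\theta_0}^\xi)\le4\eta$. Hence $D_{\Psi_j}(\theta)\le5\eta$.

Choose a kept model $\theta_j$ and a policy $\pi_j$ that jointly maximise the value. This value is at least the true optimum minus $H\eta$. In the round given by Proposition~\ref{prop:transfer}, $\pi_j$ is therefore suboptimal by at most
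\[
H(\eta+\eps_0+5\Lambda\eta)\le\eps/2.
\]
Finally, estimate the values of all the $\pi_j$ within $\eps/4$, with probability at least $7/8$, and return the best. The total number of episodes is polynomial in $Z,\Lambda,S,K,H$ and $1/\eps$.\qed

\section{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}}

By linearity we may assume $\rho=xx^*$ with $\nrm x=1$. For Hermitian $X$, let $h_k(X)$ be the $k$th elementary symmetric function of its eigenvalues. Then $h_N=\det$ and
\begin{equation}\label{eq:deriv}
\partial_t\,h_k(X+tI)=(N-k+1)\,h_{k-1}(X+tI).
\end{equation}
By Rolle's theorem, $\lambda\mapsto h_k(X-\lambda I)$ has $k$ real roots, which are positive if $X\succ0$. Let $\Gamma_k$ be the set of $X$ for which all these roots are positive. It is invariant under unitary conjugation.

We use G\aa rding's theorem on hyperbolic polynomials~\cite{garding,renegar}. It states that $\Gamma_k$ is an open convex cone, and that $h_k(X+iY)\ne0$ for all Hermitian $X$ and all $Y\in\Gamma_k$.

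Define
\[
\phi_k(X)=\partial_s\log h_k(X+s\,xx^*)\big|_{s=0}.
\]
Then $\phi_0=0$ and $\phi_N(X)=x^*X^{-1}x$, and each $\phi_k$ is homogeneous of degree $-1$.

\begin{lemma}\label{lem:barrier}
Let $X\succ0$, let $X'$ be a convex combination of unitary conjugates of $X$, and let $0<p\le1$ and $q=1-p$. Then for $1\le k\le N$,
\[
\phi_k(pX+qX')\le\phi_k(X)+\frac qp\,\phi_{k-1}(X).
\]
\end{lemma}

\begin{proof}
Let $Y_0,Y\in\Gamma_k$ and $\operatorname{Im}t>0$. Since $xx^*\in\overline{\Gamma_k}$, the polynomial $s\mapsto h_k(Y_0+tY+s\,xx^*)$ has no zero with $\operatorname{Im}s\ge0$. So $\operatorname{Im}\phi_k(Y_0+tY)\le0$.

The function $t\mapsto\phi_k(Y_0+tY)$ is real and rational, vanishes at infinity, and has no pole in $[0,\infty)$. The sign of its imaginary part forces its poles to be real and simple, with positive residues. It is therefore nonincreasing on $[0,\infty)$. By continuity,
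\begin{equation}\label{eq:mono}
\phi_k(Y_0+Y)\le\phi_k(Y_0)\qquad(Y_0\in\Gamma_k,\ Y\in\overline{\Gamma_k}).
\end{equation}

Let $\lambda_1,\dots,\lambda_k$ be the roots of $h_k(X-\lambda I)$, and let $\mu>0$ be the smallest. The case $Y_0=X$, $Y=I$ above gives
\[
\phi_k(X+tI)=\sum_j\frac{c_j}{\lambda_j+t},\qquad c_j\ge0.
\]
By~\eqref{eq:deriv}, $h_{k-1}/h_k$ is a constant multiple of $\partial_t\log h_k(X+tI)|_{t=0}=\sum_j\lambda_j^{-1}$. Take its logarithmic derivative in the direction $xx^*$ and exchange the two derivatives. This gives
\begin{equation}\label{eq:gap}
\phi_k(X)-\phi_{k-1}(X)=\frac{\sum_jc_j\lambda_j^{-2}}{\sum_j\lambda_j^{-1}}\le\mu\sum_j\frac{c_j}{\lambda_j^2}.
\end{equation}

We have $X-\mu I\in\overline{\Gamma_k}$. By convexity and unitary invariance, also $X'-\mu I\in\overline{\Gamma_k}$. Now~\eqref{eq:mono} and homogeneity give
\[
\phi_k(pX+qX')\le\phi_k(pX+q\mu I)=\sum_j\frac{c_j}{p\lambda_j+q\mu}\le\sum_jc_j\,\frac{\lambda_j-q\mu}{p\lambda_j^2}.
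\]
The last step uses $(\lambda-q\mu)(p\lambda+q\mu)=p\lambda^2+q^2\mu(\lambda-\mu)$. By~\eqref{eq:gap}, the right side is at most $\frac1p\phi_k(X)-\frac qp(\phi_k(X)-\phi_{k-1}(X))$, which is the claim.
\end{proof}

\emph{The inequality.} Fix $\eta>0$. Let $x_t=U_t(a_t)\cdots U_1(a_1)x$ and $V_t=U_t(w_t)\cdots U_1(w_1)$, and put
\[
X_t=V_t^*\,\E[x_tx_t^*]\,V_t+\eta I.
\]
By independence, $X_t=p_tX_{t-1}+(1-p_t)X'$, where $X'$ is a convex combination of unitary conjugates of $X_{t-1}$. Lemma~\ref{lem:barrier} gives
\[
\phi_k(X_t)\le\phi_k(X_{t-1})+z_t\,\phi_{k-1}(X_{t-1}).
\]
The function $s\mapsto h_k(X_0+s\,xx^*)$ is affine and positive at $s=-1$, so $\phi_k(X_0)\le1$. By induction, $\phi_k(X_t)\le\sum_{j<k}e_j(z_1,\dots,z_t)$. For $k=N$ and $t=H$ this reads $x^*X_H^{-1}x\le\Phi_N$, that is, $xx^*\preceq\Phi_NX_H$. Let $\eta\to0$ and conjugate by $V_H$.

\emph{Sharpness.} Put $\xi_t=\mathbf 1\{a_t=w_t\}/p_t-1$. These variables are independent, have mean $0$ and variance $z_t$, and equal $z_t$ when $a_t=w_t$. Let $J$ be the lower shift on $\R^N$ and let $x$ be the first basis vector. Then
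\[
g(a):=\mathbf 1^\top\prod_t(I+\xi_tJ)\,x=\sum_{j<N}e_j(\xi_1,\dots,\xi_H)
\]
satisfies $g(w)=\E g^2=\Phi_N$.

Let $\Omega_t=\log(I+\xi_tJ)$, which is strictly lower triangular, and let $D=\operatorname{diag}(1,\eta,\dots,\eta^{N-1})$. The matrix
\[
U_t(a_t)=\exp\bigl(D\Omega_tD^{-1}-D^{-1}\Omega_t^\top D\bigr)
\]
is orthogonal. As $\eta\to0$,
\[
D^{-1}U_t(a_t)D=\exp(\Omega_t-D^{-2}\Omega_t^\top D^2)\to I+\xi_tJ.
\]
So $y=D^{-1}\mathbf 1$ satisfies $y^\top U_ax\to g(a)$ for every plan $a$. Testing the inequality against $y$ shows that any valid constant is at least $g(w)^2/\E g^2=\Phi_N$.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}

(i) The class of mean functions has a $1/n$-net in the supremum norm with logarithmic size $O(KHd^2\log(Hn))$. For bounded regression with the truth in the class, least squares has expected mean-square error of order at most this logarithmic size divided by $n$~\cite[Ch.~11]{gkkw}. The difference $\hat v-v$ of two mean functions is a linear readout of a direct sum of dimension $2d$. Theorem~\ref{thm:sharp} therefore gives
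\[
\max_a(\hat v(a)-v(a))^2\le\Phi_{2d}\,\E_a(\hat v(a)-v(a))^2.
\]
Markov's inequality finishes the proof.

(ii) Take $N=2d$ and uniform actions. The function $g$ above is then a polynomial of degree less than $2d$ in the number $u$ of agreements between $a$ and $w$. By divided differences in the frequency, every such polynomial is a limit, as $\eta\to0$, of combinations of $\cos(j\eta u)$ and $\sin(j\eta u)$ with $1\le j\le d$. So one such combination $f$ has $f(w)^2\ge\frac12\Phi_{2d}\E f^2>0$.

Split the frequencies into two halves. This writes $f$ as the difference of the readouts of two systems, each made of $d/2$ planar rotations. Scale so that $|f(w)|=3\eps$. For small $\eps$ both systems are admissible, with means in $[\frac14,\frac34]$. Their Kullback--Leibler divergence per episode is $O(\E f^2)=O(\eps^2/\Phi_{2d})$. Pinsker's inequality gives the bound.

(iii) Let $k=d-1$ and draw $w$ uniformly. Put $\xi_t=1$ if $a_t=w_t$, and $\xi_t=-1/(K-1)$ otherwise. Define
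\[
v_w(a)=\tfrac12+2\eps\,g_w(a),\qquad g_w(a)=\sin^k\Bigl(\frac\pi{2H}\sum_t\xi_t\Bigr).
\]
This is admissible, because $\sin^k$ is a matrix entry of a planar rotation acting on the $d$-dimensional space $\mathrm{Sym}^k\R^2$.

For fixed $a$, the $\xi_t$ are independent and centred, are bounded by $1$, and have variance $1/(K-1)$. By Bernstein's inequality, the $L^{2k}$ norm of their sum is $O(\sqrt{kH/K}+k)$. Under the hypothesis on $H$, with $C$ large enough,
\[
\beta:=\E_w\,g_w(a)^2\le\bigl(C'k/(KH)\bigr)^k\le1/16
\]
for an absolute constant $C'$. The value of $\beta$ does not depend on $a$.

An $\eps$-optimal policy gives $g_w$ mean at least $1/2$. If all reward bits are fair coins, the learner's output is independent of $w$, and it has this property with probability at most $4\beta$. The divergence between this experiment and the one with means $v_w$, averaged over $w$, is at most $16n\eps^2\beta$. Pinsker's inequality gives $\frac34\le4\beta+\sqrt{8n\eps^2\beta}$. Hence $n\ge1/(32\eps^2\beta)$.\qed

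\end{document}
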